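# The Price of Navigation in a Random Markov Decision Process

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns a Markov Decision Process from one trajectory can only sample state-action pairs in proportions that lie in the *navigation polytope*. We ask what this polytope looks like in a typical sparse MDP. Suppose that each action applies one of a fixed number of random permutations of the $S$ states, with probabilities $w_g$. We show that the polytope then behaves like an $\ell_q$ ball, where $q$ is conjugate to the root $\theta$ of $\sum_g w_g^\theta=1$. Collecting samples in proportions $n$ costs $S^{1/\theta}\|n\|_q$ steps, against $\|n\|_1$ with a generative model. This holds up to constants for each fixed $n$, and up to a logarithm for all $n$ at once. The characteristic time of online best policy identification is therefore an $\ell_q$ norm of the inverse squared gaps, and the diameter has order $S^{1/\theta}$. With independent uniform mean rewards, the characteristic time has order $S^2$ with a generative model, $S^{2+1/\theta}$ with optimal navigation, and $S^3$ with uniformly random actions.

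## 1 Introduction

How much is lost when a simulator is replaced by a single trajectory? For best policy identification (BPI), Al Marjani, Garivier and Proutiere [AGP21] gave a variational answer. The online lower bound is the same max-min program as the generative one, except that the sampling proportions must lie in a polytope $\Omega$ defined by the *navigation constraints*.

This answer does not say how large the loss is. The polytope has dimension $S(A-1)$ and depends on the whole transition kernel. Hand-made examples make its constraints either vacuous or prohibitive. We ask what happens when the dynamics are drawn at random: **what is the shape of the navigation polytope of a typical MDP, and what does it do to the sample complexity?**

Two extremes frame the question. A generative model delivers $n_{sa}$ samples of each pair at cost $\|n\|_1$. An agent that visits all pairs equally often pays $SA\|n\|_\infty$. We find that optimal navigation lies strictly in between, at an explicit exponent.

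**Our contributions.** We study sparse MDPs generated by random permutations, as the number $S$ of states grows.

- We determine the cost of every sampling demand (Theorem 3). With $A$ actions and $b$ equally likely outcomes per action, it is $S^{1-1/q}\|n\|_q$, where $q=1+\log b/\log A$. The estimate is tight up to constants for fixed $n$. For demands that depend on the kernel it is tight up to a logarithm, and some logarithmic loss is unavoidable.
- For *every* set $X$ of states, the largest fraction of time that a policy can spend in $X$ has order $(|X|/S)^{1/\theta}$. The diameter of the MDP has order $S^{1/\theta}$, although its transition graph has logarithmic diameter.
- We express the online characteristic time through the gaps, simultaneously for all reward functions (Theorem 4).
- For random rewards, navigation costs a factor of order $S^{1/\theta}$ (Corollary 5). The convex proxy of [AGP21] loses at least a further factor $S^{1/q}$.

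### 1.1 Related work

**Instance-specific bounds.** The generative and online characteristic times come from [AP21] and [AGP21]. Episodic bounds involve similar programs over occupancy measures [WSJ22]. The cost of a demand appears as a minimum flow in [TAK22, ATK23], and is bounded through the diameter in [TPVL21]. Wang [Wan26] uses the same cost to show that, over suitable classes of average-reward MDPs, navigation does not change the minimax rate. We know of no earlier evaluation of these programs on random instances.

**Controlled random walks.** A controller that occasionally steers a walk on a graph can raise the stationary probability of a vertex by a power, under degree or mixing assumptions [ABKLP96, HSS22, GHSS22]. Those boosting theorems are lower bounds in other control models. We obtain matching upper and lower bounds for all target sets.

**Random graphs.** Uncontrolled walks on random digraphs are studied in [BCS18, ABP20]. Our Lemma 10 is a weighted, directed analogue of the long-range expansion property of [ADTT24]. Splitting a path in a rooted tree into an ascending and a descending part, which underlies Lemma 9, is a classical device, used for instance in [NT10].

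**Outline.** Section 2 defines the model. Section 3 reduces characteristic times to collection costs. Section 4 states the main results and sketches their proof, and Section 5 compares them with the guarantee of [AGP21]. Complete proofs are in the appendix.

## 2 Setting and notation

**Random MDPs.** Let $\mathcal S$ be a set of $S$ states, $\mathcal A$ a set of $A$ actions, and $\mathcal Z=\mathcal S\times\mathcal A$. Each action $a$ has a finite set $G_a$ of *labels*, with weights $w_g>0$ such that $\sum_{g\in G_a}w_g=1$. Let $G$ be the disjoint union of the $G_a$, and let $d=|G|$. Draw independent uniform permutations $(\sigma_g)_{g\in G}$ of $\mathcal S$, write $sg=\sigma_g(s)$, and set
$$p(s'|s,a)=\sum_{g\in G_a}w_g\mathbf 1\{sg=s'\},\qquad P_ah(s)=\sum_{g\in G_a}w_g\,h(sg).$$

**Assumption 1.** *We have $A\ge2$ and $|G_a|\ge2$ for every $a$. The labels and weights do not depend on $S$.*

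Under this assumption there are unique exponents $\theta,q\in(1,\infty)$ with
$$\sum_{g\in G}w_g^\theta=1,\qquad \frac1\theta+\frac1q=1 .$$
For two actions with two equally likely outcomes each, $\theta=q=2$. Every $P_a$ is doubly stochastic, so the uniform policy has the uniform stationary distribution. The cost of navigation in this model is thus not caused by rare states.

**Navigation constraints.** Let $\Sigma$ be the simplex on $\mathcal Z$, and write $\omega_s=\sum_a\omega_{sa}$. The navigation polytope is
$$\Omega=\Big\{\omega\in\Sigma:\ \omega_s=\sum_{s',a'}p(s|s',a')\,\omega_{s'a'}\ \text{ for all }s\Big\}.$$
For a reward $f\in\mathbb R_+^{\mathcal Z}$ and a *demand* $n\in\mathbb R_+^{\mathcal Z}$, define the optimal gain and the collection cost by
$$\rho(f)=\max_{\omega\in\Omega}\langle\omega,f\rangle,\qquad \mathcal C(n)=\min\{t\ge0:\ t\omega\ge n\text{ for some }\omega\in\Omega\}.$$
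A function on states is treated as a reward that ignores the action. The diameter $D$ is the maximum, over pairs of states, of the minimal expected time to travel from one to the other.

**Best policy identification.** Fix a discount $\gamma\in[0,1)$. Rewards are Bernoulli with means $r(s,a)\in[\frac14,\frac34]$, and the resulting MDP $\mathcal M$ is assumed to have a unique optimal policy $\pi^\star$. Let $\Delta_{sa}=V^\star(s)-Q^\star(s,a)$, and define the *hardness* of a state by
$$\kappa_s=\max_{a\ne\pi^\star(s)}\Delta_{sa}^{-2}.$$
Let $\mathrm{Alt}(\mathcal M)$ be the set of MDPs $\mathcal M'\gg\mathcal M$ in which $\pi^\star$ is not optimal. Their kernels need not come from permutations. Let $\mathrm{KL}_{\mathcal M|\mathcal M'}(z)$ be the divergence between the laws of the reward and next state at $z$. Put
$$T(\mathcal M,\omega)^{-1}=\inf_{\mathcal M'\in\mathrm{Alt}(\mathcal M)}\sum_z\omega_z\,\mathrm{KL}_{\mathcal M|\mathcal M'}(z).$$
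We compare three characteristic times:
$$T_g=\inf_{\omega\in\Sigma}T(\mathcal M,\omega),\qquad T_o=\inf_{\omega\in\Omega}T(\mathcal M,\omega),\qquad T_u=T(\mathcal M,\text{uniform}).$$
By [AGP21, Proposition 2], the stopping time of any online algorithm that errs with probability at most $\delta$ satisfies $\liminf_{\delta\to0}\mathbb E[\tau_\delta]/\log(1/\delta)\ge T_o$. The times $T_g$ and $T_u$ play the same role for a generative model and for uniformly random actions. Our results on BPI are statements about these three quantities.

**Notation.** The constants $c,C>0$ depend only on the weights, while $c_\gamma,C_\gamma$ may also depend on $\gamma$. The symbols $\asymp$ and $\asymp_\gamma$ denote equality up to such constants. We write $U\asymp_{\mathbb P}V$ if $U/V$ and $V/U$ are bounded in probability as $S\to\infty$. For a demand $n$, let $\bar n_s=\max_an_{sa}$.

For $x\in\mathbb R_+^N$ with decreasing rearrangement $(x_{(k)})$, the Lorentz norms are
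$$\|x\|_{p,\infty}=\max_k k^{1/p}x_{(k)},\qquad \|x\|_{p,1}=\int_0^\infty\#\{i:x_i>\lambda\}^{1/p}\,d\lambda .$$
They satisfy $\|x\|_\infty\le\|x\|_{q,\infty}\le\|x\|_q\le\|x\|_{q,1}\le\|x\|_1$, and
$$\|x\|_{q,1}\le(1+\log N)\|x\|_{q,\infty},\qquad \langle x,y\rangle\le q\,\|x\|_{q,1}\|y\|_{\theta,\infty}.\tag{1}$$

## 3 Characteristic times as collection costs

Call a demand *informative* if $\sum_zn_z\mathrm{KL}_{\mathcal M|\mathcal M'}(z)\ge1$ for every $\mathcal M'\in\mathrm{Alt}(\mathcal M)$. The set $\mathcal I$ of informative demands is upward closed, and $T(\mathcal M,\omega)$ is the least $t$ with $t\omega\in\mathcal I$. Hence
$$T_g=\inf_{n\in\mathcal I}\|n\|_1,\qquad T_o=\inf_{n\in\mathcal I}\mathcal C(n),\qquad T_u=SA\inf_{n\in\mathcal I}\|n\|_\infty.\tag{2}$$
We will study $\mathcal C$ through its standard dual description.

**Lemma 1.** *For all $n,f\ge0$,*
$$\mathcal C(n)=\sup_{f'\ge0,\ f'\ne0}\frac{\langle n,f'\rangle}{\rho(f')},\qquad \rho(f)=\min_{b\in\mathbb R^{\mathcal S}}\max_{s,a}\big[f(s,a)+P_ab(s)-b(s)\big].$$

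The set $\mathcal I$ is described by the gaps. Let $\chi_{sa}\in\mathbb R_+^{\mathcal Z}$ be the vector of expected discounted visit counts when one starts with $(s,a)$ and then follows $\pi^\star$. Put $\chi_s=\sum_a\chi_{sa}$, a vector of mass $A/(1-\gamma)$.

**Lemma 2.** *Every $n\in\mathcal I$ satisfies $\bar n\ge c_\gamma\kappa$. Conversely, $\mathcal I$ contains the demand*
$$n^\circ_z=A(1-\gamma)^{-3}\max_s\kappa_s\chi_s(z).$$

Both lemmas are proved in Appendix B. Lemma 2 and (2) already give
$$T_g\asymp_\gamma\|\kappa\|_1,\qquad T_u\asymp_\gamma S\|\kappa\|_\infty.\tag{3}$$

## 4 Main results and analysis

The first theorem describes the navigation constraints.

**Theorem 3.** *There is an event $\mathcal E$, determined by the permutations and of probability tending to $1$, with the following properties.*

*(i) On $\mathcal E$, the MDP is communicating, $D\asymp S^{1/\theta}$, and for every $X\subset\mathcal S$,*
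$$\max_{\omega\in\Omega}\sum_{s\in X}\omega_s\asymp(|X|/S)^{1/\theta}.$$

*(ii) On $\mathcal E$, for every demand $n$,*
$$c\,S^{1/\theta}\|n\|_{q,\infty}\le\mathcal C(n)\le C\,S^{1/\theta}\|n\|_{q,1}.$$

*(iii) For every deterministic $n\ne0$, the ratio $R=\mathcal C(n)/(S^{1/\theta}\|n\|_q)$ satisfies $\mathbb E[(R+R^{-1})\mathbf 1_{\mathcal E}]\le C$. In particular,*
$$\mathcal C(n)\asymp_{\mathbb P}S^{1/\theta}\|n\|_q .$$

Thus the nonnegative vectors dominated by a point of $\Omega$ form, up to a factor $C\log S$, the positive part of the $\ell_q$ ball of radius $S^{-1/\theta}$.

**Remark 1.** Part (iii) cannot hold for all demands at once. On $\mathcal E$, some $\omega\in\Omega$ has $S^{1/\theta}\|\omega\|_q\ge c(\log S)^{1/q}$, although $\mathcal C(\omega)=1$. See Appendix D.5.

The second theorem evaluates the online characteristic time.

**Theorem 4.** *On $\mathcal E$, simultaneously for all reward functions as in Section 2,*
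$$c_\gamma\,S^{1/\theta}\|\kappa\|_{q,\infty}\le T_o\le\mathcal C(n^\circ)\le C(1-\gamma)^{-4}S^{1/\theta}\|\kappa\|_{q,1}.$$
*If $\kappa$ is deterministic, then for fixed $\gamma$,*
$$T_o\asymp_{\mathbb P}S^{1-1/q}\Big(\sum_{s}\sum_{a\ne\pi^\star(s)}\Delta_{sa}^{-2q}\Big)^{1/q}.$$

The gaps can be prescribed freely. If a table $\Delta\in[0,\frac12]^{\mathcal Z}$ has exactly one zero in each state, then $r=\frac34-\Delta$ makes $V^\star$ constant, and the gaps equal $\Delta$ whatever the kernel. For random rewards the gaps do depend on the kernel, and we use the uniform bounds instead.

**Corollary 5.** *Fix $\gamma$, and draw the means $r(s,a)$ uniformly from $[\frac14,\frac34]$, independently of each other and of the permutations. Then*
$$T_g\asymp_{\mathbb P}S^2,\qquad T_o\asymp_{\mathbb P}S^{2+1/\theta},\qquad T_u\asymp_{\mathbb P}S^3 .$$

### 4.1 Proof sketch

**The exponent.** To reach a set $X$, an agent can select the most probable path to $X$ and try to follow it. A failed attempt is noticed after $O(1)$ steps on average. Since $\sum_gw_g^\theta=1$, about $\lambda^{-\theta}$ label sequences have probability at least $\lambda$. So about $|X|\lambda^{-\theta}$ states should have such a path to $X$. This covers a positive fraction of all states when $\lambda\approx(|X|/S)^{1/\theta}$.

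**Almost-forests.** The difficulty is to show that no policy does better, for any of the $2^S$ targets, and that no target has unusually few paths leading to it. We prove that the backward neighbourhoods of every small set have few surplus edges, with an error that is summable over scales (Lemma 7). Once these edges are removed, each remaining edge can be assigned to a distinct endpoint. For a forest, this amounts to choosing roots.

**A self-improving bound.** Let $K$ be the best constant in $\rho(\mathbf 1_X)\le K(|X|/S)^{1/\theta}$. We split the stationary flow into $X$ according to the edge assignment, and obtain $K\le\alpha K+C$ with $\alpha<1$ (Lemma 9). A conservation law on the same edges shows that backward neighbourhoods grow at the predicted rate (Lemma 10).

**From sets to demands.** Duality turns these estimates into Theorem 3(ii). For a deterministic demand, the neighbourhoods that serve different states rarely overlap. Their volumes $\bar n_s^{\,q}$ then add up, which produces the $\ell_q$ norm.

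## 5 Comparison with MDP-NaS

The algorithm MDP-NaS of [AGP21] targets a convex proxy $U_o\ge T_o$, and its asymptotic guarantee is $2U_o\log(1/\delta)$. The proxy contains the term $H^\star/(S\min_s\omega_{s,\pi^\star(s)})$, where $H^\star\ge2S/\Delta_{\min}^2$. The minimum is at most $1/S$, so $U_o\ge2S\|\kappa\|_\infty$. We draw three conclusions, for fixed $\gamma$.

1. By (3), $U_o\ge c_\gamma T_u$. On these MDPs the proxy records none of the benefit of steering. For random rewards, $U_o/T_o$ is at least of order $S^{1/q}$.
2. The linear program $\mathcal C(n^\circ)$ is a tractable alternative. By Theorem 4 and (1), on $\mathcal E$ it is within a factor $C_\gamma\log S$ of $T_o$ for every reward function.
3. Suppose that $k$ states have the same hardness and the others are negligible. Then $T_o/T_g\asymp_\gamma(S/k)^{1/\theta}$. The general bound $T_o\le(D+1)T_g$ is therefore tight for bounded $k$, and loses a factor $k^{1/\theta}$ otherwise.

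## 6 Conclusion

In a random permutation MDP, the navigation constraints replace the $\ell_1$ norm of the generative setting by a rescaled $\ell_q$ norm. The exponent depends only on the transition weights.

Two questions remain. We have not optimized the dependence on $\gamma$. We have also not treated successors that are drawn independently for each pair. That model has unreachable states, so the uniform bounds cannot hold as stated, but we expect the same exponent to govern typical states.

---

## A Symbols

| Symbol | Definition |
|---|---|
| $\mu_g$ | $w_g^\theta$, so that $\sum_g\mu_g=1$ |
| $w_{\min},w_{\max},\mu_{\min},\mu_{\max}$ | extreme values over $g\in G$, all in $(0,1)$ |
| $su$ | state reached from $s$ along the word $u=g_1\cdots g_k$, which may be empty |
| $w(u),\ \mu(u)$ | products of $w_g$ and of $\mu_g$ along $u$ |
| $(s,g)$ | edge with tail $s$ and head $sg$ |
| $e(W)$ | number of edges with both ends in $W$ |
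| $\mathrm{ex}(Y)$ | $\max_{W\subset Y}(e(W)-\lvert W\rvert)$, which is nonnegative |
| $\hat f(s)$ | $\max_u w(u)f(su)$, for $f:\mathcal S\to\mathbb R_+$ |
| $h_X$ | $\hat f$ for $f=\mathbf 1_X$ |
| $Y_j(X)$ | $\{s:h_X(s)^\theta\ge2^{-j}\}$ |

Throughout, $S$ is larger than a constant. We use three elementary facts.

**Fact 1.** For each state $y$ and word $u$, exactly one state $s$ satisfies $su=y$.

**Fact 2.** At most $t/\mu_{\min}$ words satisfy $\mu(u)\ge1/t$. For $t<1$ there are none. For $t\ge1$, these $N$ words are the inner nodes of a finite $d$-ary tree. Its $(d-1)N+1$ leaves have total $\mu$-weight $1$, and each has weight at least $\mu_{\min}/t$.

**Fact 3.** We have $\hat f(s)=\max\{f(s),\max_gw_g\hat f(sg)\}$, and $\hat f(s)\ge w(u)\hat f(su)$ for every word $u$.

## B Characteristic times

### B.1 Duality: proof of Lemma 1

The set of vectors in $\mathbb R^{\mathcal Z}$ dominated by a point of $t\Omega$ is closed, convex and downward closed. By separation, it contains $n$ if and only if $\langle n,f'\rangle\le t\rho(f')$ for all $f'\ge0$. The second identity is linear programming duality, with $b$ the multiplier of the navigation constraints. ∎

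### B.2 Informative demands: proof of Lemma 2

**Necessity.** Let $a\ne\pi^\star(s)$. We alter the model only at $(s,a)$, which leaves the value of $\pi^\star$ unchanged.

If $\Delta_{sa}\le\frac18$, raise the mean to $r'=r+\frac32\Delta_{sa}\le\frac{15}{16}$. This gives an alternative, with divergence at most $(r'-r)^2/(r'(1-r'))\le39\Delta_{sa}^2$.

If $\Delta_{sa}>\frac18$, take $r'=\frac{15}{16}$ and $p'=\epsilon\,p(\cdot|s,a)+(1-\epsilon)\delta_{s^+}$, where $s^+$ maximizes $V^\star$ and $\epsilon=(1-\gamma)/4$. The span of $V^\star$ is at most $1/(2(1-\gamma))$, so
$$r'+\gamma p'V^\star\ge\tfrac{15}{16}-\tfrac18+\gamma V^\star(s^+)>\tfrac34+\gamma V^\star(s^+)\ge V^\star(s).$$
This is again an alternative. Its divergence is at most $\log16+\log(1/\epsilon)\le C_\gamma\Delta_{sa}^2$.

In both cases, every informative $n$ has $n_{sa}\ge c_\gamma\Delta_{sa}^{-2}$.

**Sufficiency.** Let $\mathcal M'\in\mathrm{Alt}(\mathcal M)$, and let $V',Q'$ be the value functions of $\pi^\star$ in $\mathcal M'$. Some pair $(s,a)$ with $a\neq\pi^\star(s)$ has $Q'(s,a)>Q'(s,\pi^\star(s))$. Subtracting the Bellman equations gives the usual simulation identity
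$$Q'(z_0)-Q^\star(z_0)=\sum_z\chi_{z_0}(z)\,\xi_z,\qquad \xi_z=(r'-r)(z)+\gamma(p'-p)(\cdot|z)V'.$$
Pinsker's inequality gives $\xi_z^2\le\mathrm{KL}_{\mathcal M|\mathcal M'}(z)/(1-\gamma)^2$. Applying the identity to both actions at $s$ yields $\Delta_{sa}\le\sum_z\chi_s(z)|\xi_z|$. By Cauchy–Schwarz,
$$1\le\kappa_s\Delta_{sa}^2\le A(1-\gamma)^{-3}\sum_z\kappa_s\chi_s(z)\,\mathrm{KL}_{\mathcal M|\mathcal M'}(z).$$
Hence $n^\circ\in\mathcal I$. ∎

## C The transition graph

### C.1 Collisions

A *budget* is a map $t:\mathcal S\to\{0\}\cup[1,\infty)$. Its *shadow* is
$$Y(t)=\{s:\ \mu(u)\,t(su)\ge1\text{ for some word }u\}.$$
Thus $Y_j(X)=Y(2^j\mathbf 1_X)$. Facts 1 and 2 give $|Y(t)|\le\|t\|_1/\mu_{\min}$. If $u$ witnesses $s\in Y(t)$, then the whole path from $s$ along $u$ lies in $Y(t)$.

Give a state one *mark* if it lies in the support of $t$, and one mark for each of its outgoing edges with head in $Y(t)$. Set
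$$\mathrm{col}(t)=\sum_s(\mathrm{marks}(s)-1)_+,\qquad B=4d/\mu_{\min}.$$

**Lemma 6.** *For a deterministic budget with $\|t\|_1\le m\le S/B$, the variable $\mathrm{col}(t)$ is stochastically dominated by $\mathrm{Bin}(\lfloor Bm\rfloor,Bm/S)$.*

*Proof.* Reveal edges one at a time. Whenever the revealed edges certify that $y\in Y(t)$ and some $\sigma_g^{-1}(y)$ is unknown, reveal it. By induction on the length of a witness, this reveals exactly the edges with head in $Y(t)$. There are at most $dm/\mu_{\min}$ of them.

The variable $\mathrm{col}(t)$ counts the steps whose revealed tail is in the support of $t$ or was already a revealed tail. Given the past, the new tail is uniform on at least $S-m/\mu_{\min}\ge S/2$ states. At most $m+dm/\mu_{\min}$ of them make the step count. The conditional probability is therefore at most $Bm/S$. ∎

### C.2 Few surplus edges at all scales

**Lemma 7.** *With probability $1-O(S^{-1/4})$, the following holds. For all $\eta\le1/B$, all nonempty $X$ and all $J\ge0$ with $2^J|X|\le\eta S$,*
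$$\sum_{j=0}^J\Big(\frac{\mathrm{ex}(Y_j(X))}{2^j|X|}\Big)^{1/\theta}\le\epsilon(\eta):=C\big(\log(1/\eta)\big)^{-1/\theta}.\tag{4}$$

*Proof.* Fix $k\ge1$ and $j\ge0$ with $m=2^jk\le S/B$. Put
$$\xi_j(k)=\frac{20\,k\log(eB2^j)}{\log(S/m)}+eB^2m\sqrt{m/S},\qquad x=\lceil\xi_j(k)\rceil\ge1 .$$
By Lemma 6, the probability that some $X$ of size $k$ has $\mathrm{col}(2^j\mathbf 1_X)\ge k+x$ is at most
$$\binom Sk\frac{(B^2m^2/S)^{k+x}}{k!\,x!}\le(eB2^j)^{2k}\Big(\frac{eB^2m^2}{xS}\Big)^x\le(eB2^j)^{2k}\Big(\frac mS\Big)^{x/2}\le(eB2^j)^{-3k}\Big(\frac mS\Big)^{1/4}.$$
The second inequality uses the second term of $\xi_j(k)$, and the third uses the first term. These probabilities sum to $O(S^{-1/4})$ over $j$ and $k$. Suppose that none of the events occurs.

Let $Y=Y_j(X)$ with $|X|=k$. Every state of $Y$ has a mark, and the states of $Y$ have $k+e(Y)$ marks in total. Therefore
$$e(Y)-|Y|\le\mathrm{col}(2^j\mathbf 1_X)-k\le\xi_j(k).$$

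Adding to $W\subset Y$ an adjacent state of $Y$ does not decrease $e(W)-|W|$. So $\mathrm{ex}(Y)$ is attained at a union $W$ of connected components of the undirected graph induced on $Y$. Witness paths stay inside one component, so $W=Y_j(X\cap W)$. Since $\xi_j$ is increasing, $\mathrm{ex}(Y)\le\xi_j(k)$.

For $j\le J$ this gives
$$\frac{\mathrm{ex}(Y_j(X))}{2^jk}\le\frac{C(j+1)2^{-j}}{\log(1/\eta)}+C\sqrt\eta\;2^{-(J-j)/2}.$$
Raising to the power $1/\theta$ and summing proves (4). ∎

### C.3 The event $\mathcal E$

We use Friedman's theorem [Fri08]. For fixed $d\ge2$ and $\epsilon>0$, consider the $2d$-regular multigraph formed by $d$ independent uniform permutations. With probability tending to $1$, its second adjacency eigenvalue is at most $2\sqrt{2d-1}+\epsilon$.

Given this spectral gap, at least $c\min(|X|,S-|X|)$ edges cross the boundary of any set $X$. Exactly half of them enter $X$, because each $\sigma_g$ is a permutation. Hence, for all $X$,
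$$\#\{s\notin X:\ sg\in X\text{ for some }g\}\ge c\min(|X|,S-|X|).\tag{5}$$

Let $\mathcal E$ be the event that (4) and (5) hold. It is invariant under relabelling of the states. By (5), the MDP is communicating on $\mathcal E$.

### C.4 Assigning edges to states

**Lemma 8.** *Let $Y_0\subset\dots\subset Y_J$. One can declare some edges inside $Y_J$ exceptional, and assign each other edge inside $Y_J$ to one of its endpoints, its owner, so that:*

- *no state owns two edges;*
- *for each $j$, at most $\mathrm{ex}(Y_j)$ exceptional edges lie inside $Y_j$.*

*Proof.* Match edges to their endpoints. By the deficiency form of Hall's theorem, a maximum matching of the edges inside $Y_j$ leaves at most $\mathrm{ex}(Y_j)$ of them unmatched. Start with a maximum matching for $Y_0$. Enlarge it by augmenting paths to a maximum matching for $Y_1$, then for $Y_2$, and so on. A matched edge stays matched under augmentation. The edges left unmatched at the end are the exceptional ones. ∎

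## D Navigation constraints: proof of Theorem 3

All deterministic statements below are made on $\mathcal E$.

### D.1 Occupancy and growth of sets

Fix $X$ of size $k\ge1$, a number $\eta\le1/B$, and $J$ with $2^Jk\le\eta S$. Write $h=h_X$, $Y_j=Y_j(X)$ and $Y=Y_J$, and apply Lemma 8. An edge with head in $Y$ is then *tail-owned*, *head-owned*, *exceptional*, or *external* (its tail is outside $Y$). An owned loop counts as tail-owned. The following properties hold.

- **(P1)** A state is the head of at most one head-owned edge. If it is, then it is not the tail of a tail-owned edge.
- **(P2)** An external edge satisfies $(w_gh(sg))^\theta\le2^{-J}$.
- **(P3)** The exceptional edges split into groups $E_0,\dots,E_J$ with $|E_j|\le\mathrm{ex}(Y_j)$, such that $(w_gh(sg))^\theta\le2^{1-j}$ on $E_j$.

Properties (P2) and (P3) follow from $w_gh(sg)\le\min\{h(s),h(sg)\}$. In (P3), an edge belongs to $E_j$ if $j$ is the least index such that it lies inside $Y_j$.

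**Lemma 9.** *For every $f:\mathcal S\to\mathbb R_+$, we have $\rho(f)\le CS^{-1/\theta}\|f\|_{\theta,1}$.*

*Proof.* Let $K=\max_{X\ne\emptyset}\rho(\mathbf 1_X)\,(S/|X|)^{1/\theta}$. Integrating over level sets gives
$$\rho(f)\le KS^{-1/\theta}\|f\|_{\theta,1},\tag{6}$$
so it suffices to bound $K$. Let $X$ and $\omega\in\Omega$ attain $K$, and let $\eta$ be a small constant. If $k=|X|>\eta S$, then $K\le\eta^{-1/\theta}$. Otherwise, use the construction above with the largest admissible $J$, so that $2^{-J}\le2k/(\eta S)$.

For $g\in G_a$, the edge $(s,g)$ carries the flow $\omega_{sa}w_g\le\omega_sw_g$. The navigation constraints say that $\omega_y$ is the total flow into $y$. For $y\in Y$, write
$$\omega_y=\omega^{\rm t}_y+\omega^{\rm h}_y+\omega^{\rm e}_y,$$
for the flow arriving through tail-owned edges, head-owned edges, and exceptional or external edges, respectively.

*Step 1: head-owned edges.* Let
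$$f_1(s)=\max_a\sum_{g\in G_a}w_g\mathbf 1\{(s,g)\text{ is head-owned and }sg\in X\}.$$
Then $f_1\le1$, and $\sum_sf_1(s)\le w_{\max}k$ by (P1). Jensen's inequality on $[0,1]$ gives $\|f_1\|_{\theta,1}\le(w_{\max}k)^{1/\theta}$. By (6),
$$\sum_{y\in X}\omega^{\rm h}_y\le\rho(f_1)\le w_{\max}^{1/\theta}K\,(k/S)^{1/\theta}.$$

*Step 2: tail-owned edges.* Define $v$ on $Y$ by
$$v(s)=\begin{cases}\mathbf 1_X(s)+w_gv(sg)&\text{if }s\text{ owns the outgoing edge }(s,g),\\ \mathbf 1_X(s)&\text{if }s\text{ owns no outgoing edge.}\end{cases}$$
This system is a contraction, so it has a unique solution. Expanding $v(s)$ along the tail-owned path from $s$, the first nonzero term is at most $h(s)$ and the later ones decay geometrically. Hence $0\le v\le h/(1-w_{\max})$.

Summing over tail-owned edges and then using (P1),
$$\sum_{y\in Y}\omega^{\rm t}_yv(y)\le\sum_{s\in Y}\omega_s\big(v(s)-\mathbf 1_X(s)\big)=\sum_{s\in Y}(\omega^{\rm t}_s+\omega^{\rm e}_s)\big(v(s)-\mathbf 1_X(s)\big).$$
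After rearranging,
$$\sum_{y\in X}(\omega^{\rm t}_y+\omega^{\rm e}_y)\le\sum_{y\in Y}\omega^{\rm e}_yv(y)\le C\sum_{(s,g)}\omega_s\,w_gh(sg),$$
where the last sum runs over exceptional and external edges.

*Step 3: exceptional and external edges.* By (P2), the external edges contribute at most $C(k/(\eta S))^{1/\theta}$ to this sum. The tails of $E_j$ have total $\omega$-mass at most $K(\mathrm{ex}(Y_j)/S)^{1/\theta}$. By (P3) and (4), the exceptional edges contribute at most
$$C\sum_j2^{-j/\theta}K\big(\mathrm{ex}(Y_j)/S\big)^{1/\theta}\le C\epsilon(\eta)K\,(k/S)^{1/\theta}.$$

Adding the three contributions and dividing by $(k/S)^{1/\theta}$ gives
$$K\le\big(w_{\max}^{1/\theta}+C\epsilon(\eta)\big)K+C\eta^{-1/\theta},$$
where $C$ does not depend on $\eta$. For a small enough constant $\eta$, the bracket is less than $1$. ∎

**Lemma 10.** *For all nonempty $X$ and all $j\ge0$, we have $|Y_j(X)|\ge c\min(2^j|X|,S)$. Moreover, for each $\beta>0$ there is $c_\beta>0$ such that $h_X\ge c_\beta(|X|/S)^{1/\theta}$ outside a set of at most $\beta S$ states.*

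*Proof.* Let $\eta$ be a small constant, and first suppose that $2^Jk\le\eta S$. Define $\psi$ like $v$ above, with $\mu_g$ in place of $w_g$. Then $0\le\psi\le h^\theta/(1-\mu_{\max})$.

Give each edge $(s,g)$ with head in $Y$ the load $\mu_g\psi(sg)$. Every state has one incoming edge of each label, so the total load is $\sum_Y\psi$. The tail-owned edges carry $\sum_Y\psi-k$. The other edges therefore carry exactly $k$.

By (P1), $\psi=\mathbf 1_X$ at the head of a head-owned edge, so these edges carry at most $\mu_{\max}k$. By (P3) and (4), the exceptional edges carry at most $C\sum_j2^{-j}\mathrm{ex}(Y_j)\le C\epsilon(\eta)^\theta k$. By (P2), the external edges carry at most $C2^{-J}|Y|$. Thus
$$\big(1-\mu_{\max}-C\epsilon(\eta)^\theta\big)k\le C2^{-J}|Y|,$$
and $|Y_J|\ge c2^Jk$ when $\eta$ is small. For larger $j$, the first claim follows by monotonicity, or from $X\subset Y_j$ if $k>\eta S$.

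Now take the least $j$ with $2^jk\ge S$. Then $|Y_j|\ge cS$, and $h^\theta\ge k/(2S)$ on $Y_j$. By (5), all but $\beta S$ states have a path to $Y_j$ whose length is bounded in terms of $\beta$ and the weights. Fact 3 gives the second claim. ∎

### D.2 Steering

By Lemma 9, we can fix a constant $\beta>0$ such that $\rho(\mathbf 1_X)\le\frac14$ whenever $|X|\le d\beta S$. For $H:\mathcal S\to\mathbb R_+$, write $\underline H(s)=\min_gH(sg)$. Every action has at least two labels, so
$$P_aH(s)\ge w_gH(sg)+w_{\min}\underline H(s)\qquad\text{for all }g\in G_a.\tag{7}$$

**Lemma 11.** *Let $H\ge0$ satisfy $H\ge\lambda$ outside a set of at most $\beta S$ states, and let $\alpha>0$. Suppose that each state $s$ has an action $a$ with*
$$f(s,a)+P_aH(s)-H(s)\ge\alpha\underline H(s).$$
*Then $\rho(f)\ge\frac34\alpha\lambda$.*

*Proof.* Let $\omega\in\Omega$ be a stationary distribution of the policy that plays these actions. Averaging the hypothesis gives $\langle\omega,f\rangle\ge\alpha\sum_s\omega_s\underline H(s)$. The set $\{\underline H<\lambda\}$ has at most $d\beta S$ states, so its $\omega$-mass is at most $\frac14$. ∎

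**Lemma 12.** *Let $f\in\mathbb R_+^{\mathcal Z}$ and $\gamma\in[0,1)$, and let $V$ be the optimal $\gamma$-discounted value function for the reward $f$. Then*
$$\|\hat V\|_{\theta,\infty}\le C(1-\gamma)^{-1}S^{1/\theta}\rho(f).$$

*Proof.* Let $H=\hat V$. By Fact 3, each state is in one of two cases.

- If $H(s)=w_gH(sg)$ for some $g\in G_a$, then (7) gives $P_aH(s)-H(s)\ge w_{\min}\underline H(s)$.
- If $H(s)=V(s)$, then an optimal action $a$ satisfies $H(s)\le f(s,a)+\gamma P_aH(s)$. Hence $f(s,a)+P_aH(s)-H(s)\ge(1-\gamma)\underline H(s)$.

So the drift condition of Lemma 11 holds with $\alpha=w_{\min}(1-\gamma)$.

Let $X$ consist of $k$ states at which $H$ is largest. Fact 3 gives $H\ge H_{(k)}h_X$. By Lemma 10, we may take $\lambda=cH_{(k)}(k/S)^{1/\theta}$ in Lemma 11. Maximizing over $k$ finishes the proof. ∎

### D.3 Deterministic demands and rewards

For $\nu:\mathcal S\to\mathbb R_+$, define
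$$\Lambda(\nu)=\sup_{V\ge0,\ V\ne0}\frac{\langle\nu,\hat V\rangle}{\|\hat V\|_{\theta,\infty}}.$$
By (1), $\Lambda(\nu)\le q\|\nu\|_{q,1}$ for every $\nu$.

**Lemma 13.** *For deterministic $\nu$, we have $\mathbb E[\Lambda(\nu)\mathbf 1_{\mathcal E}]\le C\|\nu\|_q$.*

*Proof.* Put $t_y=\nu_y^q$ and rescale so that $\sum_yt_y=S$. Let $H=\hat V$.

For $t_y\ge1$, let $Y^y=Y(t_y\mathbf 1_{\{y\}})$. Lemma 10 gives $|Y^y|\ge ct_y$, and Fact 3 gives $H\ge t_y^{-1/\theta}H(y)$ on $Y^y$. Since $\nu_y=t_y^{1-1/\theta}$, we get $\nu_yH(y)\le C\sum_{s\in Y^y}H(s)$. For $t_y<1$, simply $\nu_yH(y)\le H(y)$.

Let $N(s)$ be the number of sets $Y^y$ that contain $s$. Summing over $y$ and using (1),
$$\Lambda(\nu)\le C\|1+N\|_{q,1}\qquad\text{on }\mathcal E .$$

The law of the graph and the event $\mathcal E$ are invariant under relabelling. We may therefore condition on the graph and replace $t$ by $t\circ\varpi$, with $\varpi$ an independent uniform permutation.

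Fix $s$. Call $(y,i)$ *active* if $su=y$ for some word $u$ with $\mu(u)t_i\ge1$. By Fact 2, there are at most $S/\mu_{\min}$ active pairs. The variable $N(s)$ counts the active pairs with $\varpi(y)=i$. Hence, for $1\le j\le S$,
$$\mathbb P(N(s)\ge j)\le\frac{(S/\mu_{\min})^j}{j!}\cdot\frac{(S-j)!}{S!}\le\frac{(e/\mu_{\min})^j}{j!}.$$
By Jensen's inequality,
$$\mathbb E\|1+N\|_{q,1}\le\int_0^\infty\big(\mathbb E\,\#\{1+N>\lambda\}\big)^{1/q}d\lambda\le CS^{1/q}=C\|\nu\|_q.\qquad∎$$

**Lemma 14.** *For deterministic $f:\mathcal S\to\mathbb R_+$, we have $\mathbb E[\rho(f)\mathbf 1_{\mathcal E}]\le CS^{-1/\theta}\|f\|_\theta$.*

*Proof.* Rescale so that $\|f\|_\theta^\theta=S$. At a state $s$, consider the $d+1$ numbers $f(s)$ and $w_g\hat f(sg)$, $g\in G$. The largest is $\hat f(s)$. Let $f_2(s)$ be the second largest, counted with multiplicity. For every action,
$$f(s)+P_a\hat f(s)-\hat f(s)\le d\,f_2(s).$$
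Averaging over $\omega\in\Omega$ and applying Lemma 9 gives $\rho(f)\le CS^{-1/\theta}\|f_2\|_{\theta,1}$ on $\mathcal E$.

For $\lambda>0$, the budget $t=(f/\lambda)^\theta\mathbf 1\{f\ge\lambda\}$ has shadow $\{\hat f\ge\lambda\}$ and satisfies $\|t\|_1\le S\lambda^{-\theta}$. A state with $f_2(s)\ge\lambda$ has at least two marks. For $\lambda^\theta\ge B$, Lemma 6 therefore gives
$$\mathbb E\,\#\{f_2\ge\lambda\}\le B^2S\lambda^{-2\theta}.$$
By Jensen's inequality,
$$\mathbb E\|f_2\|_{\theta,1}\le S^{1/\theta}\int_0^\infty\min(1,B^{2/\theta}\lambda^{-2})\,d\lambda\le CS^{1/\theta}.\qquad∎$$

### D.4 Conclusion of the proof

**Occupancy of sets.** The upper bound in (i) is Lemma 9. The lower bound is Lemma 12 with $f=\mathbf 1_X$ and $\gamma=0$, since then $\hat V\ge\mathbf 1_X$.

**Upper bounds on the cost.** Let $f\in\mathbb R_+^{\mathcal Z}$ and $V=\max_af(\cdot,a)$. Lemma 12 with $\gamma=0$ gives
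$$\langle n,f\rangle\le A\langle\bar n,\hat V\rangle\le CS^{1/\theta}\Lambda(\bar n)\rho(f).$$
By Lemma 1, $\mathcal C(n)\le CS^{1/\theta}\Lambda(\bar n)$. The inequality $\Lambda(\bar n)\le q\|n\|_{q,1}$ gives the upper bound in (ii). Lemma 13 gives the bound on $R$ in (iii).

**Lower bounds on the cost.** Suppose that $t\omega\ge n$ with $\omega\in\Omega$. The $k$ largest entries of $n$ involve at most $k$ states, so $k\,n_{(k)}\le Ct(k/S)^{1/\theta}$. This is the lower bound in (ii).

For (iii), apply Lemma 1 with $f=\bar n^{\,q-1}$:
$$\mathcal C(n)\ge\frac{\langle\bar n,f\rangle}{\rho(f)}=\frac{\|\bar n\|_q\|f\|_\theta}{\rho(f)}.$$
Since $\|\bar n\|_q\ge A^{-1/q}\|n\|_q$, Lemma 14 gives the bound on $R^{-1}$.

**Diameter.** Fix a state $x$. A policy that always returns to $x$ as fast as possible spends a fraction at least $1/(D+1)$ of its time there. Lemma 9 then gives $D\ge cS^{1/\theta}$.

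For the converse, let $h=h_{\{x\}}$, which takes values in $[0,1]$. By Lemma 10, $h\ge\lambda:=cS^{-1/\theta}$ outside at most $\beta S$ states. So the set $X=\{\underline h<\lambda\}$ has $\rho(\mathbf 1_X)\le\frac14$. Lemma 1 provides $b$ with
$$\mathbf 1_X(s)+P_ab(s)-b(s)\le\tfrac14\qquad\text{for all }(s,a).$$
Summing along fastest routes between states shows that the span of $b$ is at most $D/4$.

At each $s\ne x$, choose $g$ with $h(s)=w_gh(sg)$, and play the action $a$ with $g\in G_a$. By (7), $P_ah(s)-h(s)\ge w_{\min}\lambda(1-\mathbf 1_X(s))$. The function $\Psi=h/(w_{\min}\lambda)-b$ therefore has drift at least $\frac34$ until the hitting time $\tau_x$ of $x$. By optional stopping, from any initial state,
$$\tfrac34\,\mathbb E[\tau_x]\le\frac1{w_{\min}\lambda}+\frac D4 .$$
Maximizing over $x$ and the initial state gives $D\le2/(w_{\min}\lambda)\le CS^{1/\theta}$. This completes the proof of Theorem 3. ∎

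### D.5 Proof of Remark 1

Let $h=h_{\{x\}}$ and $H=h\log(1/h)/\log(1/w_{\min})$. If $s\ne x$ and $h(s)=w_gh(sg)$, then $H(s)\le h(s)+w_gH(sg)$. The same inequality holds at $x$ for any $g$, because $H(x)=0$. By (7), the drift condition of Lemma 11 holds with $f=h$ and $\alpha=w_{\min}$.

By Lemma 10, $h\ge cS^{-1/\theta}$ outside $\beta S/2$ states. By Facts 1 and 2, $h\le S^{-1/(2\theta)}$ outside $C\sqrt S$ states. Hence $H\ge cS^{-1/\theta}\log S$ outside $\beta S$ states, and
$$\rho(h)\ge cS^{-1/\theta}\log S .$$
Facts 1 and 2 also give $h_{(k)}^\theta\le C/k$, so $\|h\|_\theta\le C(\log S)^{1/\theta}$. By Hölder's inequality, any $\omega$ attaining $\rho(h)$ has $\|\omega\|_q\ge cS^{-1/\theta}(\log S)^{1/q}$. ∎

## E Sample complexity

### E.1 Proof of Theorem 4

Every $n\in\mathcal I$ has $\bar n\ge c_\gamma\kappa$. The uniform lower bound follows from (2) and Theorem 3(ii). Lemma 1 with $f=\kappa^{q-1}$ also gives
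$$T_o\ge c_\gamma\|\kappa\|_q\|f\|_\theta/\rho(f).\tag{8}$$

For the upper bound, let $f\in\mathbb R_+^{\mathcal Z}$ be arbitrary, with optimal $\gamma$-discounted value $V$. Then $\langle\chi_{sa},f\rangle\le V(s)\le\hat V(s)$. Bounding the maximum in the definition of $n^\circ$ by a sum, and applying Lemma 12,
$$\langle n^\circ,f\rangle\le A^2(1-\gamma)^{-3}\langle\kappa,\hat V\rangle\le C(1-\gamma)^{-4}S^{1/\theta}\Lambda(\kappa)\rho(f).$$
By Lemmas 1 and 2,
$$T_o\le\mathcal C(n^\circ)\le C(1-\gamma)^{-4}S^{1/\theta}\Lambda(\kappa).\tag{9}$$
The inequality $\Lambda(\kappa)\le q\|\kappa\|_{q,1}$ gives the uniform upper bound.

For deterministic $\kappa$, apply Lemma 14 to (8) and Lemma 13 to (9). Markov's inequality gives $T_o\asymp_{\mathbb P}S^{1/\theta}\|\kappa\|_q$. Finally, $\|\kappa\|_q^q$ is within a factor $A$ of $\sum_{s}\sum_{a\ne\pi^\star(s)}\Delta_{sa}^{-2q}$. ∎

### E.2 Random rewards: proof of Corollary 5

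All the norms of $\kappa$ in (3) and in Theorem 4 lie between $\|\kappa\|_\infty=\Delta_{\min}^{-2}$ and $\|\kappa\|_1$. It therefore suffices to show that $\|\kappa\|_1/S^2$ and $S\Delta_{\min}$ are bounded in probability. We condition on the permutations.

**Few gaps are small.** This is the isolation argument of [MVV87]. Fix $(s,a)$, and let $V^0$ be the optimal value when this pair is deleted. It does not depend on $r(s,a)$. If some other action is optimal at $s$, then $V^\star=V^0$ and
$$\Delta_{sa}=V^0(s)-\gamma P_aV^0(s)-r(s,a).$$
Thus the optimal policy is almost surely unique, and the law of $\Delta_{sa}$ has density at most $2$ on $(0,\infty)$. For $x>0$,
$$\mathbb P(\Delta_{\min}\le x/S)\le2Ax,\qquad \mathbb E\sum_z\Delta_z^{-2}\mathbf 1\{\Delta_z>x/S\}\le2AS^2/x .$$
Hence $\|\kappa\|_1/S^2$ is bounded in probability.

**Some gap is small.** Put $\ell_{sa}=V^\star(s)-\gamma P_aV^\star(s)$, so that $\Delta_{sa}=\ell_{sa}-r(s,a)$. Condition on $\pi^\star$ and on the means $r(s,\pi^\star(s))$, which together determine $\ell$. The remaining means are then independent and uniform on $[\frac14,\min(\ell_{sa},\frac34)]$. Indeed, optimality of $\pi^\star$ amounts to the separate conditions $r(s,a)\le\ell_{sa}$.

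Let $N$ be the number of suboptimal pairs with $\ell_{sa}\le\frac34$. Each of their gaps is uniform on an interval $[0,l]$ with $l\le\frac12$. Therefore
$$\mathbb P(\Delta_{\min}>x/S)\le\mathbb E\,e^{-2xN/S}.$$

It remains to bound $N$ from below. Let $\epsilon=(1-\gamma)/16$, and choose $L\ge1$ with $\gamma^L\le\epsilon$. Call $s$ *flat* if all means, at all states reachable from $s$ in at most $L$ steps, lie within $\epsilon$ of $\frac12$. At a flat state and at its successors,
$$\Big|V^\star-\frac1{2(1-\gamma)}\Big|\le\frac{\epsilon+\gamma^L}{1-\gamma}\le\frac18 .$$
So $\ell_{sa}\le\frac34$ for every action at a flat state, and $N$ is at least the number of flat states.

Each state is flat with probability at least $c_\gamma$. In-degrees and out-degrees are bounded, so each of these events is independent of all but $C_\gamma$ others. Chebyshev's inequality gives $N\ge c_\gamma S$ with probability $1-o(1)$. Hence
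$$\mathbb P(S\Delta_{\min}>x)\le e^{-c_\gamma x}+o(1),$$
which completes the proof. ∎
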